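# How Many Epochs Does Single-Shuffle Need to Beat Reshuffling?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yun, Sra and Jadbabaie conjectured that, for well-conditioned matrices, the mean $K$-epoch update of single-shuffle SGD has spectral norm at most that of random reshuffling. We ask whether this inequality sets in after enough epochs even for badly conditioned matrices, and how many epochs that takes. With three or more components, no number of epochs suffices. With two components, we determine the worst-case waiting time, including its constant. It is asymptotic to $d^2/\log 4$ in dimension $d$, and to $(\log\kappa)^2/(\pi^2\log 4)$ for condition number $\kappa$. We also prove the conjecture for two components and every $K$. The largest admissible condition number is $\exp\big((\pi+o(1))\sqrt{K\log 4}\big)$, whereas the previous guarantee tended to $1$.

## 1 Introduction

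Stochastic gradient descent (SGD) is usually run in epochs, each of which visits all $n$ components of a finite sum. The order can be drawn once (*single-shuffle*) or redrawn in every epoch (*random reshuffling*). For components $f_i(z)=\frac12z^TM_iz$ and step-size $\eta$, a step multiplies the iterate by $A_i=I-\eta M_i$. After $K$ epochs, the expected iterates of the two schemes are governed by

$$W_{\rm SS}=\mathbb E_\sigma[P_\sigma^K],\qquad W_{\rm RS}=(\mathbb E_\sigma[P_\sigma])^K,\qquad P_\sigma=A_{\sigma(1)}\cdots A_{\sigma(n)},$$

where $\sigma$ is a uniformly random permutation. Gradient descent gives $W_{\rm GD}=(\frac1n\sum_iA_i)^{nK}$.

Extending a conjecture of Recht and Ré [11], Yun, Sra and Jadbabaie [12] conjectured that there is $\eta_{n,K}>0$ such that

$$\|W_{\rm SS}\|\le\|W_{\rm RS}\|\le\|W_{\rm GD}\|\qquad\text{whenever }(1-\eta_{n,K})I\preceq A_i\preceq I.\tag{1}$$

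Peng [10] proved the second inequality, and Liu [8] found the optimal order $n^{-1/2}$ of its step-size constant. Peng also refuted the first inequality for $n=3$ and $K=2$. For $n=2$, the first inequality reads

$$\tfrac12\|(AB)^K+(BA)^K\|\le\|\tfrac12(AB+BA)\|^K.\tag{2}$$

These later papers do not address (2). To our knowledge, the best uniform results on it are still those of [12, §4.2]:

- It holds for $K=2^m$ with $\eta_{2,K}=\frac1{2K}$, that is, for condition numbers $1+O(1/K)$.
- It holds for all $2\times2$ positive semidefinite matrices. The authors expected the same in every dimension.

The conjecture fixes $K$ and asks how well conditioned the matrices must be. We instead fix the dimension or the conditioning, and ask:

> *From which epoch onward is shuffling once guaranteed to be at least as good as reshuffling?*

**Our contributions & paper organization.** Section 2 shows that (2) fails for every $K\ge2$ in high enough dimension, and that no waiting time exists when $n\ge3$. Section 3 states the sharp waiting times for $n=2$ (Theorem 3). Section 4 presents the matching upper and lower bounds, and shows that (1) holds with $\eta_{2,K}=8/9$ for all $K$. Section 5 proves the theorems from three lemmas. The appendices contain the counterexamples and the proofs of the lemmas.

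## 2 Background and motivation

**Notation.** We write $\mathbb S^d_{++}$ for the real symmetric positive definite $d\times d$ matrices, $\|\cdot\|$ for the Euclidean and spectral norms, and $\kappa(A)=\|A\|\|A^{-1}\|$. Let $\operatorname{Re}M=\frac12(M+M^*)$. Logarithms are natural. For $A,B\in\mathbb S^d_{++}$, put

$$R_K(A,B)=\frac{\|\operatorname{Re}[(AB)^K]\|}{\|\operatorname{Re}(AB)\|^K}=\frac{\|W_{\rm SS}\|}{\|W_{\rm RS}\|}.$$

Thus (2) says that $R_K\le1$.

### 2.1 Motivation: the inequality can fail at any given epoch

The proof of (2) for $d=2$ in [12] identifies $\|\operatorname{Re}(AB)\|$ with the numerical radius of $AB$ and applies Berger's power inequality [9]. That identity fails in higher dimensions, as noted in [12]. It turns out that (2) fails as well.

**Proposition 1.** *Inequality (2) fails for $d=4$ and $K=3$. For each $K\ge2$, the supremum of $R_K$ over all dimensions and all pairs is infinite.*

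### 2.2 Motivation: waiting helps only when $n=2$

The eigenvalues of $AB$ are real, so its spectral radius $\rho$ is at most $\|\operatorname{Re}(AB)\|$. Also $\|(AB)^K\|\le\sqrt{\kappa(A)}\,\rho^K$. Hence (2) holds for large $K$ whenever $\rho<\|\operatorname{Re}(AB)\|$. This gives no uniform waiting time, because the gap can be arbitrarily small.

With three factors the eigenvalues can be complex, and even this qualitative conclusion is lost.

**Proposition 2.** *For every $n\ge3$ and $\eta\in(0,\frac12]$, there are $2\times2$ matrices $(1-\eta)I\preceq A_i\preceq I$ with $\limsup_{K\to\infty}\|W_{\rm SS}\|/\|W_{\rm RS}\|=\infty$.*

Both propositions are proved in Appendix A.

## 3 Main result: the waiting time of single-shuffle

Let $K_{\dim}(d)$ be the least $K_0$ such that (2) holds for all $K\ge K_0$ and all $A,B\in\mathbb S^d_{++}$. Define $K_{\rm cond}(\kappa)$ in the same way, using pairs of any dimension with $\kappa(A),\kappa(B)\le\kappa$. Put

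$$\Psi(c)=\max\{1,\tfrac12e^{c^2/2}\}.$$

**Theorem 3.** *Both waiting times are finite. As $d\to\infty$ and $\kappa\to\infty$,*

$$K_{\dim}(d)=(1+o(1))\frac{d^2}{\log4},\qquad K_{\rm cond}(\kappa)=(1+o(1))\frac{(\log\kappa)^2}{\pi^2\log4}.$$

*Moreover, fix $c>0$. The supremum of $R_K$ over pairs with $d\le c\sqrt K$ converges to $\Psi(c)$ as $K\to\infty$. So does the supremum over pairs with $\kappa(A),\kappa(B)\le e^{\pi c\sqrt K}$.*

We comment on the statement before proving it.

**Do more epochs require smaller steps?** For two components, they allow larger ones. Theorems 5 and 6 below show that the best constant in (1) is

$$\eta_{2,K}=1-\exp\big(-(\pi+o(1))\sqrt{K\log4}\big).$$

The second inequality in (1) imposes no restriction, since it always holds for $n=2$ [11].

**Where does $\log4$ come from?** The following heuristic guides the proof. Scale so that $\|\operatorname{Re}(AB)\|=1$, and write $AB=I-X$. Then $e^{-tX}$ is a contraction, and $(AB)^K$ is its forward Euler discretization. Euler's method amplifies an oscillation of frequency $y$ by about $e^{Ky^2/2}$.

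Since $X$ has real spectrum, such an oscillation is transient. It lasts at most about $D/|y|$, where $D$ is $d$ or $(\log\kappa)/\pi$. The largest gain at time $K$ is therefore $e^{D^2/(2K)}$. The oscillation attaining it has died by time $2K$, so $(AB)^K$ acts on it as a nilpotent $2\times2$ block. Taking the real part halves the norm of this block, and the threshold is $e^{D^2/(2K)}=2$.

**How does this relate to other comparisons?** HaoChen and Sra [5] study after how many epochs the convergence rate of reshuffling beats that of with-replacement SGD. De Sa, Ahle, Bulatov and Ré [2] compare single-shuffle with other orders on Gaussian data. Theorem 3 compares the two shuffling schemes on the same instance, in the worst case. Like (1), it concerns expected iterates rather than expected losses.

**What is left open?** We do not determine the leading constant when dimension and condition number are constrained simultaneously. We also do not decide whether (2) always holds for $d=3$.

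## 4 Upper and lower bounds

### 4.1 No waiting is needed up to condition number 9

**Theorem 4.** *If $\min\{\kappa(A),\kappa(B)\}\le9$, then (2) holds for every $K$. In particular, (1) holds for $n=2$ with $\eta_{2,K}=8/9$.*

### 4.2 A common upper bound for dimension and conditioning

Define

$$D=D(A,B)=\min\Big\{d,\ \frac{\log\kappa(A)}\pi,\ \frac{\log\kappa(B)}\pi\Big\}.$$

**Theorem 5.** *Fix $c>0$. Uniformly over pairs with $D\le c\sqrt K$:*

*(a) if $c^2<\log4$, then $R_K\le1$ for all $K\ge K_0(c)$;*

*(b) for every $c$, we have $R_K\le\Psi(c)+o(1)$ as $K\to\infty$.*

Part (a) has no error term, and a condition number bound on just one of the matrices is enough. Theorem 4 and part (a) with $c=1$ together give an absolute constant $C$ such that (2) holds whenever $K\ge CD^2$.

### 4.3 Matching examples

**Theorem 6.** *Fix $0<s_0<c$. For all large $K$, there is a pair with $d\le c\sqrt K$ and $R_K\ge\frac12e^{s_0^2/2}-o(1)$. The same holds with $\kappa(A),\kappa(B)\le e^{\pi c\sqrt K}$ in place of the bound on $d$.*

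Theorem 3 follows from Theorems 5 and 6. For the limits, let $s_0\uparrow c$ and note that $R_K(I,I)=1$. For the waiting times, let $c^2$ approach $\log 4$ from each side. A counterexample can be placed in any larger dimension by passing to $(A\oplus I,B\oplus\varepsilon I)$ with small $\varepsilon>0$.

## 5 Proofs

Write $T=AB$ and $X=I-T$. Call a pair *normalized* if $\|\operatorname{Re}T\|\le1$ and $1$ is not an eigenvalue of $T$. Then $\operatorname{Re}X\succeq0$, and the spectra of $T$ and $X$ lie in $(0,1)$.

Every pair with $\|\operatorname{Re}T\|<1$ is normalized. By scaling and a limit, it therefore suffices for the upper bounds to estimate $\|\operatorname{Re}T^K\|$ for normalized pairs.

Both $A^{-1/2}TA^{1/2}$ and $B^{1/2}TB^{-1/2}$ are symmetric. With $\kappa=\min\{\kappa(A),\kappa(B)\}$, every function $q$ on the spectrum of $T$ thus satisfies

$$\|q(T)\|\le\sqrt\kappa\,\max|q|.\tag{3}$$

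We also use that, for invertible $M$, $\operatorname{Re}M\succeq0$ if and only if $\operatorname{Re}M^{-1}\succeq0$.

### 5.1 Proof of Theorem 4

Suppose $q$ takes values in $[\alpha,\beta]$. Applying (3) to $q-\frac{\alpha+\beta}2$ gives $\operatorname{Re}q(T)\succeq(2\alpha-\beta)I$. The choice $q(\lambda)=\lambda^K$ yields $\operatorname{Re}T^K\succeq-I$. Next take

$$q(\lambda)=\frac1{1-\lambda^K}-\frac1{K(1-\lambda)}=\frac1K\sum_{j=1}^{K-1}\frac{1-\lambda^j}{1-\lambda^K}.$$

The $j$-th summand lies in $[j/K,1]$, so we may take $\alpha=\frac{K-1}{2K}$ and $\beta=2\alpha$. Hence

$$\operatorname{Re}(I-T^K)^{-1}\succeq\tfrac1K\operatorname{Re}X^{-1}\succeq0,$$

and so $\operatorname{Re}T^K\preceq I$. ∎

### 5.2 Proof of Theorem 5

We use the Poisson kernel of $X$, familiar from dilation theory:

$$P(y)=\tfrac1\pi\operatorname{Re}(X-iy)^{-1}\succeq0,\qquad\Phi[g]=\int_{\mathbb R}g(y)P(y)\,dy.$$

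The function $2\pi P$ is $O(y^{-2})$. It is the Fourier transform of the function equal to $e^{-tX}$ for $t\ge0$ and to $e^{-|t|X^*}$ for $t<0$. Fourier inversion gives

$$\Phi[e^{-ity}]=e^{-tX}\qquad(t\ge0).\tag{4}$$

In particular $\Phi[1]=I$. The map $\Phi$ preserves order and real parts, and Cauchy–Schwarz gives

$$\|\Phi[g]v\|^2\le\langle\Phi[|g|^2]v,v\rangle\le\sup|g|^2\,\|v\|^2.\tag{5}$$

Put $U=T^K$ and $V=e^{-KX}$. Inside $\Phi$, we abbreviate

$$s=\sqrt K\,y,\qquad w=e^{-iKy},\qquad a_m=e^{ms^2/2}-1.$$

A *cutoff* is a smooth, compactly supported real function that is constant on a neighborhood of $[-c,c]$. The next lemma, proved in Appendix B.1, says that frequencies $|s|>c/m$ make no contribution at time $mK$.

**Lemma 7.** *Fix $c>0$, a cutoff $\chi$ and an integer $j\ge1$. For large $K$, uniformly over normalized pairs with $D\le c\sqrt K$, integers $1\le m\le K$ and signs $\zeta=\pm1$:*

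*(i)* $\chi(0)V^j=\Phi[w^j\chi(js)]+O(K^{-1/2})$;

*(ii)* $\chi(0)(U^m-V^m)=\Phi[w^ma_m\chi(ms)]+O(m^{-1}K^{-1/2})$;

*(iii) if $\chi(0)=0$, then* $\Phi[w^{jm}a_m\chi(jms)]=O(m^{-1}K^{-1/2})$;

*(iv)* $(I-\zeta U)^{-1}-(I-\zeta V)^{-1}=\sum_{m=1}^{K-1}\zeta^m(U^m-V^m)+O(K^{-1/2})$.

Parts (i) and (iii) let us add high powers of $w$ at negligible cost. We choose them using a classical fact, proved in Appendix B.2.

**Lemma 8.** *For each integer $N\ge1$ and each $\varepsilon>0$, there is a polynomial $p_N(w)=w+\sum_{j>N}p_{N,j}w^j$ with $\operatorname{Re}p_N\ge-(1+\varepsilon)2^{-1/N^2}$ on the unit circle.*

Fix $b>c$ and $\varepsilon>0$. Choose an even cutoff $\chi$, supported in $[-b,b]$ and nonincreasing on $[0,\infty)$, with $\chi(0)=1$. Set

$$g_N(s)=\chi(Ns)-\chi((N+1)s)\ge0.$$

This function vanishes near $[-\frac c{N+1},\frac c{N+1}]$ and for $|s|\ge b/N$.

**Part (a).** Define

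$$G=\sum_{m=1}^{K-1}a_m\Big[\chi(2ms)(\zeta w)^m+g_1(ms)\,p_1\big((\zeta w)^m\big)\Big].$$

Apply Lemma 7(ii) and (iv). For each of the finitely many powers $j\ge2$ in $p_1$, apply (iii) with the cutoff $g_1(\cdot/j)$. Summing the errors gives

$$(I-\zeta U)^{-1}=(I-\zeta V)^{-1}+\Phi[G]+O(K^{-1/2}\log K).\tag{6}$$

By Lemma 8,

$$\operatorname{Re}G\ge-\frac{1+\varepsilon}2\sum_{m\ge1}a_m\big[\chi(ms)+\chi(2ms)\big].$$

The sum vanishes at $s=0$. Otherwise put $t=b/|s|$. For $1\le m\le t$, convexity gives $a_m\le(e^{b^2/2}-1)m/t^2$. Furthermore,

$$\sum_{1\le m\le t}m+\sum_{1\le m\le t/2}m\le t^2.$$

This is immediate for $t<2$, and for $t\ge2$ the left side is at most $\frac58t^2+\frac34t\le t^2$. Therefore $\operatorname{Re}G\ge-\frac{1+\varepsilon}2(e^{b^2/2}-1)$.

Since $\|V\|\le1$, we have $\operatorname{Re}(I-\zeta V)^{-1}\succeq\frac12I$. Now (6) gives

$$\operatorname{Re}(I-\zeta U)^{-1}\succeq\tfrac12\Big[1-(1+\varepsilon)(e^{b^2/2}-1)-o(1)\Big]I.$$

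If $c^2<\log4$, we can choose $b$ and $\varepsilon$ so that the bracket is positive for large $K$. Then $\operatorname{Re}(I-\zeta U)\succeq0$ for both signs, so $\|\operatorname{Re}U\|\le1$.

**Part (b).** Lemma 7(i) and (ii) give

$$U=\Phi[we^{s^2/2}\chi(s)]+o(1).\tag{7}$$

Fix an integer $L\ge2$ and write $\chi(s)=\sum_{N<L}g_N(s)+\chi(Ls)$. For each fixed $j>N$, Lemma 7(i) shows that $\Phi[w^je^{s^2/2}g_N(s)]=o(1)$. Hence

$$\zeta U=\Phi\Big[e^{s^2/2}\Big(\sum_{N<L}g_N(s)p_N(\zeta w)+\chi(Ls)\zeta w\Big)\Big]+o(1).$$

On the support of $g_N$,

$$e^{s^2/2}\operatorname{Re}p_N\ge-(1+\varepsilon)\big(\tfrac12e^{b^2/2}\big)^{1/N^2}\ge-(1+\varepsilon)\Psi(b).$$

The weights $g_N(s)$ and $\chi(Ls)$ are nonnegative and sum to at most $1$. Using both signs $\zeta$, we obtain

$$\|\operatorname{Re}U\|\le\max\{(1+\varepsilon)\Psi(b),\,e^{b^2/(2L^2)}\}+o(1).$$

Let $K\to\infty$, and then let $L\to\infty$, $\varepsilon\downarrow0$ and $b\downarrow c$. ∎

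### 5.3 Proof of Theorem 6

One family of Cauchy matrices supplies both examples. Appendix B.3 proves the following.

**Lemma 9.** *Fix $0<s_0<c$ and either of the two constraints in Theorem 6. For all large $K$, there are a normalized pair satisfying the constraint and orthonormal vectors $u_0,u_1\in\mathbb C^d$ such that*

$$Vu_0=u_1+o(1),\qquad\sqrt K\,Xu_k=-is_0u_k+o(1)\quad(k=0,1).$$

Increasing $s_0$ only strengthens the theorem, so assume $s_0>c/2$. Choose $\chi$ as in Section 5.2, with $c<b<2s_0$.

The semigroup is contractive, so Lemma 9 gives $e^{-t\sqrt KX}u_k=e^{its_0}u_k+o(1)$ for each fixed $t\ge0$. By (4) and Lévy's continuity theorem, $s$ converges to $-s_0$ in probability under the measure $\langle P(y)u_k,u_k\rangle\,dy$. It follows from (5) that

$$\Phi[w^jg(s)]u_k=g(-s_0)V^ju_k+o(1)$$

for every bounded continuous $g$.

Applied to (7), this gives $Uu_k=e^{s_0^2/2}Vu_k+o(1)$. Applied to Lemma 7(i) with $j=2$, it gives $V^2u_0=o(1)$, because $\chi(-2s_0)=0$. Thus

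$$Uu_0=e^{s_0^2/2}u_1+o(1),\qquad Uu_1=o(1).$$

The unit vector $v=(u_0+u_1)/\sqrt2$ satisfies $\langle Uv,v\rangle=\frac12e^{s_0^2/2}+o(1)$. Since $\|\operatorname{Re}T\|\le1$, the theorem follows. ∎

## References

[1] E. B. Davies and B. Simon. Eigenvalue estimates for non-normal matrices and the zeros of random orthogonal polynomials on the unit circle. *J. Approx. Theory*, 2006.

[2] C. De Sa, T. D. Ahle, Y. Bulatov and C. Ré. Stochastic optimization under power-law spectra: tight bounds and shuffling analysis. arXiv:2609.36271, 2026.

[3] E. M. Dyn'kin. An operator calculus based on the Cauchy–Green formula. *Zap. Nauchn. Sem. LOMI*, 1972.

[4] U. Haagerup and P. de la Harpe. The numerical radius of a nilpotent operator on a Hilbert space. *Proc. Amer. Math. Soc.*, 1992.

[5] J. HaoChen and S. Sra. Random shuffling beats SGD after finite epochs. *ICML*, 2019.

[6] B. Helffer and J. Sjöstrand. Équation de Schrödinger avec champ magnétique et équation de Harper. *Lecture Notes in Physics* 345, 1989.

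[7] W. Kahan. Every $n\times n$ matrix $Z$ with real spectrum satisfies $\|Z-Z^*\|\le\|Z+Z^*\|(\log_2n+0.038)$. *Proc. Amer. Math. Soc.*, 1973.

[8] X. Liu. Why and when does random reshuffling beat SGD? arXiv:2612.12053, 2026.

[9] C. Pearcy. An elementary proof of the power inequality for the numerical radius. *Michigan Math. J.*, 1966.

[10] B. Peng. A resolution of the SS–RS–GD inequalities. arXiv:2607.22620, 2026.

[11] B. Recht and C. Ré. Toward a noncommutative arithmetic-geometric mean inequality: conjectures, case-studies, and consequences. *COLT*, 2012.

[12] C. Yun, S. Sra and A. Jadbabaie. Can single-shuffle SGD be better than reshuffling SGD and GD? arXiv:2103.07079, 2021.

## A Counterexamples

**Proof of Proposition 1.** A real matrix $Q\Lambda Q^{-1}$, with $Q$ real and $\Lambda$ positive diagonal, equals $AB$ for $A=QQ^T$ and $B=Q^{-T}\Lambda Q^{-1}$. Every real strictly upper triangular matrix $T$ is a limit of such products, as one sees by adding small distinct positive diagonal entries. So it suffices to give triangular examples.

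Let $J$ be the $d\times d$ nilpotent shift. For $d=4$ and $T=J-J^3$, we have $(T+T^T)^2=2I$ and $T^3=J^3$. Hence $\|\operatorname{Re}T^3\|/\|\operatorname{Re}T\|^3=\sqrt2$.

The second claim uses the unboundedness of triangular truncation, as in [7]. Take $T=f(J)$ with $f=\frac4\pi\arctan$, which belongs to every Hardy space $H^p$ with $p<\infty$. Then $\operatorname{Re}T^K$ is the $d\times d$ Toeplitz matrix with symbol $\operatorname{Re}f^K$. On the unit circle, $f=\pm1+iy$ with $y$ essentially unbounded. Thus $\|\operatorname{Re}T\|\le1$, while for $K\ge2$ the symbol $\operatorname{Re}f^K$ is essentially unbounded. Hence $\|\operatorname{Re}T^K\|\to\infty$ as $d\to\infty$. ∎

**Proof of Proposition 2.** We use the matrices of [12, Appendix A]. Let $\Pi_1,\Pi_2,\Pi_3$ project onto three equally spaced lines in $\mathbb R^2$, and put $A_i=I-\eta\Pi_i$. Any further factors are taken to be $I$. Expanding the products gives

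$$\mathbb E P_\sigma=\mu I,\qquad\operatorname{tr}P_\sigma=2\mu,\qquad\det P_\sigma=(1-\eta)^3,$$

where $\mu=1-\frac32\eta+\frac38\eta^2+\frac1{16}\eta^3>0$. Moreover,

$$(1-\eta)^3-\mu^2=\tfrac3{64}\eta^4\big(1-\eta-\tfrac1{12}\eta^2\big)>0.$$

So all the $P_\sigma$ have the same eigenvalues $\rho e^{\pm i\theta}$, with $\rho=(1-\eta)^{3/2}>\mu$. Taking traces gives $\|W_{\rm SS}\|\ge\rho^K|\cos K\theta|$, whereas $\|W_{\rm RS}\|=\mu^K$. Finally, $\limsup_K|\cos K\theta|=1$. ∎

## B Proofs of technical lemmas

### B.1 Proof of Lemma 7

Throughout, $z=x+iy$. Dimension and conditioning enter only through the next estimate. Its dimension case uses the standard Blaschke product method for resolvents; see [1] for related bounds.

**Lemma 10.** *For a normalized pair, $x>0$ and $y\ne0$,*

$$\|(X-z)^{-1}\|\le2\Big(\frac1x+\frac1{|y|}\Big)e^{Dx/|y|}.$$

*On the line $x=5/4$, we have $\|(X-z)^{-1}\|\le4\cdot9^D$.*

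*Proof.* Since $\operatorname{Re}X\succeq0$, von Neumann's inequality gives $\|g(X)\|\le\sup|g|$ for bounded holomorphic $g$ on the right half-plane. Let $\Theta$ be holomorphic there with $|\Theta|\le1$. By the maximum principle, $(\Theta(\xi)-\Theta(z))/(\xi-z)$ is bounded by $2/x$. Therefore

$$|\Theta(z)|\,\|(X-z)^{-1}\|\le\frac2x+\|\Theta(X)(X-z)^{-1}\|.\tag{8}$$

Suppose $D=d$. Take $\Theta(\xi)=\prod_j\frac{\xi-\lambda_j}{\xi+\lambda_j}$, where $\lambda_j$ are the eigenvalues of $X$. Then $\Theta(X)=0$. For $\lambda>0$, the ratio $|z+\lambda|/|z-\lambda|$ is largest at $\lambda=|z|$, where it equals

$$\frac{|z|+x}{|y|}=e^{\operatorname{arsinh}(x/|y|)}\le e^{x/|y|}.$$

For $x=5/4$ and $\lambda\le1$, the ratio is at most $9$. Both claims now follow from (8).

Otherwise $\sqrt\kappa=e^{\pi D/2}$. Take

$$\Theta(\xi)=\frac{\cos(D\log(\xi/|z|))}{\cosh(\pi D/2)}.$$

This function is bounded by $1$ on the half-plane and by $2/\sqrt\kappa$ on the positive axis. By (3), the last term in (8) is at most $2/|y|$. Also

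$$\Theta(z)=\frac{\cosh(D\arg z)}{\cosh(\pi D/2)}\ge e^{-D(\pi/2-|\arg z|)}\ge e^{-Dx/|y|}.$$

This proves the first claim. On $x=5/4$, (3) gives the bound $4e^{\pi D/2}\le4\cdot9^D$. ∎

For a cutoff $\chi$ supported in $[-b,b]$, with $b>c$, define the rectangles

$$Q_m=\{0\le x\le\tfrac54,\ |y|\le b/(m\sqrt K)\}.$$

From now on $K$ is large, and constants may depend on $c$, $b$, $\chi$ and $j$.

**Lemma 11.** *Let the pair be normalized with $D\le c\sqrt K$, and let $m\ge1$. Suppose $h$ is holomorphic near $Q_m$ and $|h(z)|\le M(1+mKx)^2e^{-mKx}$ on $Q_m$. Then*

$$\chi(0)h(X)=\Phi[h(iy)\chi(ms)]+O(MK^{-1/2}).$$

*Proof.* We use an almost analytic extension, as in [3, 6]. Put $\psi(y)=\chi(m\sqrt Ky)$ and

$$H(z)=h(z)\big(\psi(y)-ix\psi'(y)\big),\qquad S(z)=(X-z)^{-1}+(X^*+z)^{-1}.$$

Then $\bar\partial H=\frac12x\psi''(y)h(z)$ and $S(iy)=2\pi P(y)$. The poles of $S$ in $Q_m$ are the eigenvalues of $X$. Near them $H=\chi(0)h$, so the residues of $HS$ sum to $-\chi(0)h(X)$. Since $H$ vanishes on the horizontal edges, the Cauchy–Green formula gives

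$$\chi(0)h(X)-\Phi[h(iy)\psi(y)]=\frac1\pi\iint_{Q_m}(\bar\partial H)S\,dx\,dy-\frac1{2\pi}\int(HS)(\tfrac54+iy)\,dy.$$

By Lemma 10, the last integral is $O(Me^{-K}9^{c\sqrt K})$.

There is $c'>c$ such that $|y|\ge c'/(m\sqrt K)$ on the support of $\psi''$. On this support, Lemma 10 and $\|(X^*+z)^{-1}\|\le1/x$ give

$$x\|S(z)\|\le3e^{(D+1)x/|y|}\le3e^{(1-\delta)mKx}$$

for a fixed $\delta>0$. The area integral is therefore at most a constant times

$$M\int|\psi''|\,dy\int_0^\infty(1+mKx)^2e^{-\delta mKx}\,dx=O\Big(M\cdot m\sqrt K\cdot\frac1{mK}\Big).\qquad∎$$

We now prove the four parts of Lemma 7.

**(i)** Apply Lemma 11 on $Q_j$ to $h=e^{-jKz}$.

**(ii)** For $0\le x\le5/4$ we have $|1-x|\le e^{-x}$, and so $|1-z|^2\le e^{-2x}(1+13y^2)$. Thus $|1-z|^k=O(e^{-kx})$ on $Q_m$ for $k\le mK$. Since $|1-z-e^{-z}|\le|z|^2/2$, telescoping gives

$$|(1-z)^k-e^{-kz}|=O(k|z|^2e^{-kx})\qquad(z\in Q_m,\ k\le mK).\tag{9}$$

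On $Q_m$ we also have $mK|z|^2=O(m^{-1}(1+mKx)^2)$. So Lemma 11 applies to $h=(1-z)^{mK}-e^{-mKz}$ with $M=O(1/m)$. Finally, $\log(1-iy)=-iy+y^2/2+O(|y|^3)$ shows that $h(iy)=w^ma_m+O(m^{-2}K^{-1/2})$ on the support of $\chi(ms)$.

**(iii)** Take $h=e^{-jmKz}(e^{-mKz^2/2}-1)$ on $Q_{jm}$, so that $h(iy)=w^{jm}a_m$. The real part of $-mKz^2/2$ is at most $b^2/2$. Hence $|h|=O(mK|z|^2e^{-jmKx})$, and Lemma 11 applies with $M=O(1/m)$.

**(iv)** Put $f=(1-z)^K$ and $g=e^{-Kz}$. The difference of the remainders of the two geometric series is $\zeta^Kh(X)$, where

$$h=\frac{f^K}{1-\zeta f}-\frac{g^K}{1-\zeta g}=\frac{f^K-g^K}{1-\zeta f}+\frac{\zeta g^K(f-g)}{(1-\zeta f)(1-\zeta g)}.$$

On $Q_K$, both $|1-\zeta f|$ and $|1-\zeta g|$ are at least a constant times $\min\{1,K|z|\}$. For $|z|\le1/K$, this follows from $f=e^{-Kz(1+O(1/K))}$. For $|z|>1/K$, we have $x\ge1/(2K)$, and so $|f|,|g|\le2/3$.

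By (9) and $K|z|=O(K^{-1/2}(1+K^2x))$, we obtain

$$|h|=O\big((K^{-1}+K|z|+K^2|z|^2)e^{-K^2x}\big)=O\big(K^{-1/2}(1+K^2x)^2e^{-K^2x}\big).$$

In particular, the meromorphic function $h$ has no pole in $Q_K$, including at $0$. Lemma 11, with $m=K$ and a cutoff equal to $1$ at $0$, together with (5) gives $h(X)=O(K^{-1/2})$. ∎

### B.2 Proof of Lemma 8

Let $\beta=\cos\frac\pi{N+2}$, the numerical radius of a nilpotent Jordan block of size $N+1$ [4]. The symmetric Toeplitz matrix of that size with first row $(\beta,\frac12,0,\dots,0)$ has eigenvalues $\beta+\cos\frac{k\pi}{N+2}\ge0$, for $1\le k\le N+1$.

By the Carathéodory–Toeplitz theorem, this row lists the Fourier coefficients of orders $0,\dots,N$ of a positive measure on the circle. A Fejér mean of the measure is a nonnegative function $\beta+(1-1/L)\operatorname{Re}p_N(w)$, with $p_N$ of the required form. For large $L$ we get $\operatorname{Re}p_N\ge-(1+\varepsilon)\beta$.

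It remains to check that $\beta\le2^{-1/N^2}$. Equality holds for $N=1$. For $N\ge2$,

$$\beta\le e^{-\pi^2/(2(N+2)^2)}\le e^{-\pi^2/(8N^2)}\le2^{-1/N^2}.\qquad∎$$

### B.3 Proof of Lemma 9

**The matrices.** Fix $\tau>0$. We will choose $d\asymp\sqrt K$ and $\gamma\asymp K^{-1/2}$, with $\gamma>0$. Define

$$A=\operatorname{diag}(e^{\tau j})_{j=1}^d,\qquad Y_{jk}=\frac{2\gamma e^{\tau j}}{e^{\tau j}+e^{\tau k}},\qquad T=(I+Y+Y^2)^{-1},\qquad B=A^{-1}T.$$

The matrix $\hat Y=A^{-1/2}YA^{1/2}$ has entries $\gamma\operatorname{sech}(\tau(j-k)/2)$. It is a diagonally scaled Cauchy matrix, hence positive definite, and its row sums are $O(\gamma)$. Thus

$$B=A^{-1/2}(I+\hat Y+\hat Y^2)^{-1}A^{-1/2}\in\mathbb S^d_{++}.$$

The spectrum of $T$ lies in $(0,1)$, and $\kappa(A),\kappa(B)\le e^{\tau d}$ for large $K$.

Since $\operatorname{Re}Y=\gamma\mathbf 1\mathbf 1^T\succeq0$, formulas (4) and (5) also hold for the map $\Phi_Y$ built from $Y$. The function $1/(1+z+z^2)$ is the Laplace transform of an integrable function, so $T=\Phi_Y[(1-y^2+iy)^{-1}]$. This symbol has modulus at most $2$, and its real part is

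$$\frac{1-y^2}{1-y^2+y^4}\in[-1,1].$$

Hence the pair is normalized and $\|T\|\le2$. We also record that $X=Y-TY^3$ and $\|Y\|\le2\gamma d=O(1)$.

**Wave packets.** Fix $\theta\in(0,\pi)$. For $\varphi\in C_c^\infty(0,1)$, extended by zero, define

$$u[\varphi]_k=d^{-1/2}e^{ik\theta}\varphi(k/d).$$

Put $\alpha(\theta)=1/(2i\sin(\theta/2))$. Uniformly over $p\in\mathbb Z+\frac12$,

$$\sum_{k<p}e^{ik\theta}\varphi(k/d)=e^{ip\theta}\Big[\alpha\,\varphi(p/d)+\frac{\alpha'}{id}\varphi'(p/d)\Big]+O(d^{-2}).\tag{10}$$

Indeed, by Taylor's formula, the increment of the main term from $p=k-\frac12$ to $p=k+\frac12$ is

$$e^{ik\theta}\big[\varphi(k/d)+C_\theta d^{-2}\varphi''(k/d)+O(d^{-3})\big]$$

for a constant $C_\theta$. Only $O(d)$ increments are nonzero, and Abel summation gives $\sum_{k<p}e^{ik\theta}\varphi''(k/d)=O(1)$. This proves (10).

Let $\Lambda$ be a standard logistic random variable, and put $Z=\lfloor\Lambda/\tau\rfloor+\frac12$. Then $Z$ is symmetric and $Y_{jk}=2\gamma\,\mathbb P(k<j-Z)$. Define

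$$\omega(\theta)=\frac{\mathbb E\cos(Z\theta)}{\sin(\theta/2)},$$

so that $2\alpha\,\mathbb Ee^{-iZ\theta}=-i\omega$. Use (10) with $p=j-Z$, expand around $j/d$, and take expectations. Since $\mathbb EZ^2<\infty$, we get

$$Yu[\varphi]=-i\gamma\omega\,u[\varphi]-\frac{\gamma\omega'}d\,u[\varphi']+O(K^{-3/2})\tag{11}$$

in norm. The error is uniform over translates of $\varphi$ supported in $(0,1)$.

Applying (11) three times, with $\|Y\|=O(1)$, gives $Y^3u[\varphi]=O(K^{-3/2})$. Hence (11) also holds with $X$ in place of $Y$.

**The parameters.** Put $\ell=-\omega/\omega'$. In each of the two cases we arrange that $\omega>0$ and $\ell>0$.

- *Dimension constraint.* Take $\theta=\pi/2$. As $\tau\to\infty$, $|Z|\to\frac12$, and dominated convergence gives $\omega\to1$ and $\omega'\to-1$. Fix $\tau$ with $\ell c>s_0$, and set $d=\lfloor c\sqrt K\rfloor$.
- *Conditioning constraint.* Fix $\xi>0$ with $c\tanh(\pi\xi)>s_0$, and take $\theta=\tau\xi$. We have $|\tau Z-\Lambda|\le\tau/2$ and $\mathbb E\cos(\xi\Lambda)=\pi\xi/\sinh(\pi\xi)$. So as $\tau\to0$, the function $\tau\omega(\tau\xi)$ converges to $2\pi/\sinh(\pi\xi)$, together with its derivative in $\xi$. Hence $\pi\ell/\tau\to\tanh(\pi\xi)$. Fix a small $\tau$ with $\pi\ell c/\tau>s_0$, and set $d=\lfloor\pi c\sqrt K/\tau\rfloor$. Then $\kappa(A),\kappa(B)\le e^{\pi c\sqrt K}$.

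In both cases, set $\gamma=s_0/(\omega\sqrt K)$ and $\nu=-\gamma\omega'/d$. Then $\nu K=s_0\sqrt K/(\ell d)$ converges to some $\Delta\in(0,1)$.

**Propagation.** Choose $\varphi$ with $\int|\varphi|^2=1$ and compact support in $(0,\min\{\Delta,1-\Delta\})$. For $0\le t\le K$, put

$$u(t)=e^{is_0t/\sqrt K}\,u[\varphi(\cdot-\nu t)].$$

For large $K$, all these translates are supported in $(0,1)$. Equation (11) for $X$ gives

$$\dot u+Xu=O(K^{-3/2}),\qquad\sqrt K\,Xu=-is_0u+O(K^{-1/2}).$$

Since $\|e^{-tX}\|\le1$, Duhamel's formula yields $Vu(0)=u(K)+O(K^{-1/2})$. The vectors $u(0)$ and $u(K)$ have disjoint supports and norms $1+o(1)$. Normalizing them gives $u_0$ and $u_1$. ∎
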